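# Identifying Capital and Labor Elasticities from Logit Investment without a Law of Motion for Productivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static methods determine a production function only up to an additive function $\Delta(k,l)$ of capital and labor, which is usually recovered by assuming Markov productivity. I show that investment behavior can replace that assumption. Productivity may follow any bounded exogenous process, and firms may hold any private information about its future. Firms have rational expectations, share an unknown and possibly nonconvex adjustment cost, and choose from a compact continuum of stocks subject to logit shocks. Suppose that one observed variable helps to predict next period's marginal products. Then three consecutive observations of the stocks, together with the static information, identify $\nabla\Delta$ and the adjustment cost nonparametrically up to one scalar. This holds when the discount factor is known and lies outside a finite set determined by the data. One cost known in currency fixes the scalar, barring one degenerate value. For a fixed productivity process under which the predictor remains relevant, only isolated values of the true discount factor are exceptional. An unknown discount factor is identified up to finitely many values under an observable rank condition that rules out myopia. In smooth linear specifications, the argument yields a closed-form, asymptotically normal estimator.

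## 1 Introduction

The output elasticities of capital and labor determine returns to scale, measured misallocation, and the productivity effect of any policy that moves investment. The estimators of Olley and Pakes (1996), Ackerberg, Caves, and Frazer (2015), and Gandhi, Navarro, and Rivers (2020) (GNR) obtain them by assuming that current productivity summarizes what the firm knows about future productivity.

Utamaru (2026) asks whether such restrictions can be dropped. His static approach, like the share regression of GNR, leaves a function $\Delta(k,l)$ that can be moved freely between technology and productivity. He closes this gap either by excluding capital and labor from input demands or by restricting the shape of $\mathbb E[\omega\mid k,l]$. Neither condition is derived from firm behavior, and the first conflicts with it in the leading case. At given prices and demand, an optimizing Cobb–Douglas firm chooses flexible inputs as functions of $\beta_kk+\beta_ll+\omega$. Capital can therefore be excluded only if $\beta_k=0$.

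The underlying difficulty is private information. A firm that invests and then produces more may have productive capital, or it may have foreseen a good year. The optimality of investment could separate these explanations. But adjustment costs are unknown and lumpy, investment is noisy, and the beliefs behind it form a persistent unobserved state of arbitrary dimension.

This paper handles all three problems when the noise has the logit form standard in dynamic choice models and the choice is continuous. A mixture of logits is not a logit. However, the *derivative* of its log density is the average marginal payoff among the firms making that choice. Under rational expectations, that average can be computed from realized outcomes. With smooth costs and noise scale $\sigma$,

$$
\sigma\,\nabla_y\log p(y\mid\text{observables})
=\mathbb E[\text{realized net marginal return}\mid\text{observables},\ \text{new stock}=y].
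$$

Beliefs do not appear. Because the identity conditions on the chosen stock itself, it leads to an integral equation of the second kind, and no completeness condition is needed.

The approach has a price. Proxy methods let investment depend on arbitrary firm-specific frictions, whereas I require a common cost function and logit shocks. The two sets of assumptions are not nested (Table 1).

**Table 1: Routes to the capital–labor component**

| Approach | Productivity dynamics | Advance information | Main restriction |
|---|---|---|---|
| Proxy methods, GNR | First-order Markov | No | Timing of inputs |
| Utamaru (2026) | Unrestricted | Yes | Exclusion or homotheticity |
| Parametric Euler equations | Unrestricted | Yes | Functional form of costs |
| This paper | Unrestricted, exogenous | Yes | Common costs, logit shocks |

The paper has three main results. First, I derive an Euler equation that holds under any information structure and accommodates fixed costs and inaction (Lemma 1 and Theorem 1). Second, I show that it determines $\nabla\Delta$ and the cost function up to one scalar, for any number of dynamic inputs, outside a finite set of discount factors (Theorem 2). Theorems 3 and 4 show when the true discount factor avoids that set and what can be learned when it is unknown. Third, for smooth costs I give an estimator that requires neither dynamic programming nor density estimation (Theorem 5).

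**Related literature.** Replacing expectations by realizations is the classical Euler equation method, applied to parametric factor demand by Shapiro (1986) and Bond and Meghir (1994). Aguirregabiria and Magesan (2013) derive Euler equations for the discrete logit model of Rust (1987) and Hotz and Miller (1993). The closest work is Kalouptsidi, Scott, and Souza-Rodrigues (2021), who leave the evolution of unobserved states unspecified. Their states are common to a market, so choice probabilities conditional on them can be measured. Here the state is private to each firm.

Persistent private states have been treated as finite types (Kasahara and Shimotsu 2009), as a latent Markov variable satisfying completeness conditions (Hu and Shum 2012), or as fixed effects (Aguirregabiria, Gu, and Luo 2021). Dickstein and Morales (2018) and Berry and Compiani (2023) develop set identification methods. In the production literature, Norris Keiller, de Paula, and Van Reenen (2024) measure beliefs by survey, and Doraszelski and Li (2025) study the failure of invertibility. I know of no earlier nonparametric point identification result for a dynamic logit model whose private, time-varying state has unrestricted dimension and dynamics.

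Several tools are borrowed. The expression for the score of a mixture is Fisher's identity, familiar from Tweedie's formula (Efron 2011). Integral equations of the second kind appear in Srisuma and Linton (2012) and Escanciano et al. (2021). The finite set of discount factors in Theorem 4 parallels Abbring and Daljord (2020), and the integration by parts in Section 3 is that of Hyvärinen (2005).

Section 2 develops the model and the identification results, Section 3 treats estimation, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Model and Identification

### 2.1 Model Setup

Let $K_t\in\mathbb R^d$ collect the dynamic inputs, such as capital and labor, and let $M_t$ collect the flexible inputs. Log output is

$$
f^0(K_t,M_t)+\Delta(K_t)+\omega_t+\varepsilon_t. \tag{1}
$$

The function $f^0$ comes from a static step, which I take as given; Corollary 2 dispenses with it. The target is $\theta=\nabla\Delta$.

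Let $\pi(y)$ be operating profit at date 1 when $K_1=y$, after the flexible inputs have been optimized. Suppose materials are bought at a given price. Their first-order condition says that marginal revenue times output equals

$$
R=\frac{\text{expenditure on materials}}{\text{materials elasticity of }f^0}.
$$

The envelope theorem then gives

$$
\nabla\pi(y)=\theta(y)R(y)+H(y),\qquad H=R\,\nabla_Kf^0-w, \tag{2}
$$

where $w$ lists observed flow prices of the stocks, such as the wage. Both $R$ and $H$ are observed at the chosen stock. Equation (2) allows product market power and unobserved demand shocks.

At each date $t=0,1$, the firm takes an action $A_t\in\mathcal A$, pays $c(K_t,A_t)$, and obtains $K_{t+1}=T(K_t,A_t)$. I write $x,y,z$ for values of $K_0,K_1,K_2$. The researcher also observes a variable $S\in\{0,1\}$ determined before $A_0$, such as an indicator of high past profit. The **data** are the joint distribution of

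$$
\big(K_0,\;S,\;A_0,\;A_1,\;R(K_1),\;H(K_1)\big).
$$

### 2.2 Assumptions for Identification

A random function is called *bounded* in a function space if its norm has a nonrandom bound.

**Assumption 1 (Adjustment Technology).** Stocks lie in a compact box $\mathcal K\subset\mathbb R^d$ with nonempty interior. The action set $\mathcal A$ is a compact metric space carrying a known finite measure $\varrho$ of full support. The known map $T$ and the unknown cost $c$ are continuous, with jointly continuous derivatives $T_x,c_x$ in their first argument. For each $x$, $T(x,\mathcal A)=\mathcal K$, and a known default action $a^0(x)$ satisfies $c(x,a^0(x))=0$.

*Role and economic content.* Every stock is attainable, possibly at great cost. Convexity is not required. For one input on $[\underline k,\bar k]$, let $\mathcal A$ be the disjoint union of a point ("wait") and two copies of $[0,1]$ ("buy" and "sell"). Waiting leads to a depreciated stock $N(x)\in\mathcal K$. Buying with intensity $u$ leads to $(1-u)N(x)+u\bar k$, and selling leads to $(1-u)N(x)+u\underline k$.

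Costs on these three pieces are unrelated. This allows size-dependent fixed costs, resale discounts, and a mass of inactive firms. Products of such action sets allow interrelated costs for several inputs.

**Assumption 2 (Information and Initial Conditions).** The firm's information about its environment is described by $\sigma$-fields $\mathcal F_0\subset\mathcal F_1$. Profit $\pi$ and the continuation value $U_1$ are $\mathcal F_1$-measurable and bounded in $C^1(\mathcal K)$.

Given $\mathcal F_1$, the pair $(K_0,S)$ has density $\phi(x,s)$ with respect to the product of a finite measure of full support on $\mathcal K$ and counting measure. Each $\phi(\cdot,s)$ is $\mathcal F_0$-measurable and bounded in $C^1(\mathcal K)$, and $\mathbb E\phi(x,s)>0$ everywhere.

*Role and economic content.* The function $U_1(z)$ is the date-1 value of entering date 2 with stock $z$. It absorbs everything the firm expects about the more distant future. The $\sigma$-fields are arbitrary, so long memory, structural breaks, learning, and anticipated policies are all allowed. The random density $\phi$ lets the initial stock depend on this information.

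**Assumption 3 (Logit Choice).** There are $\beta\in(0,1)$ and $\sigma>0$ such that, given $\mathcal F_1$, $(K_0,S)$, and any earlier action, $A_t$ has $\varrho$-density

$$
q_t(a\mid K_t)=\exp\left\{\frac{U_t(T(K_t,a))-c(K_t,a)-V_t(K_t)}{\sigma}\right\},\qquad t=0,1, \tag{3}
$$

where

$$
V_t(x)=\sigma\log\int e^{[U_t(T(x,a))-c(x,a)]/\sigma}\varrho(da),\qquad
U_0(y)=\beta\,\mathbb E[\pi(y)+V_1(y)\mid\mathcal F_0]. \tag{4}
$$

*Role and economic content.* This is the substantive restriction. It is the continuous version of independent extreme value shocks (Dagsvik 1994), and it also arises when precision in decisions is costly (Mattsson and Weibull 2002). Expectations are rational. The environment is exogenous: investment changes the argument of $\pi$ and $U_1$, not the functions themselves.

**Assumption 4 (Marginal Products).** The scalar function $R$ and the $\mathbb R^d$-valued function $H$ are $\mathcal F_1$-measurable and bounded in $C(\mathcal K)$. For a nonrandom continuous $\theta:\mathcal K\to\mathbb R^d$,

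$$
\mathbb E[\nabla\pi(y)-\theta(y)R(y)-H(y)\mid\mathcal F_0]=0\qquad\text{for all }y.
$$

*Role and economic content.* This is equation (2), weakened to permit unpredictable errors in $R$ and $H$. It excludes predictable firm-specific wedges on the dynamic inputs unless they are observed and included in $H$.

Write $\bar R(x,s,y)$ and $\bar H(x,s,y)$ for the means of $R(K_1)$ and $H(K_1)$ given $(K_0,S,K_1)=(x,s,y)$. Section 2.3 provides continuous versions. For any function $u(x,s,y)$, put $Du(x,y)=u(x,1,y)-u(x,0,y)$.

**Assumption 5 (Relevance).** For every $y\in\mathcal K$, there is an $x$ with $D\bar R(x,y)\ne0$.

*Role and economic content.* The variable $S$ must improve the forecast of $R$. This is a property of the data. Unlike a conventional instrument, $S$ may be correlated with productivity in any way.

For example, suppose the odds $\phi(x,1)/\phi(x,0)$ are a finite, strictly increasing function of the firm's forecast $\mathbb E[R(y)\mid\mathcal F_0]$, and that this forecast is nondegenerate. Conditioning on $K_1$ reweights both groups by the same positive likelihood. Hence $D\bar R>0$, whatever the discount factor and whatever else the firm knows.

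A **structure** is any specification satisfying Assumptions 1–4. Two structures are **observationally equivalent** if they generate the same data. They share $(\mathcal K,\mathcal A,\varrho,T,a^0)$, but their probability spaces and information may differ completely.

### 2.3 Identification of the Production Function

#### 2.3.1 An Euler Equation without Beliefs

Put $L(x,y)=e^{[U_0(y)-V_0(x)]/\sigma}$. By Bayes' rule, the posterior mean of an $\mathcal F_1$-measurable variable $\xi$, given $K_0=x$, $S=s$, and any action leading to $K_1=y$, is

$$
\mathbb E_{xsy}[\xi]=\frac{\mathbb E[\phi(x,s)L(x,y)\xi]}{\mathbb E[\phi(x,s)L(x,y)]}. \tag{5}
$$

Define

$$
h_0(y\mid x,s)=\frac{\mathbb E[\phi(x,s)L(x,y)]}{\mathbb E\phi(x,s)},\qquad
h_1(z\mid x,s,y)=\mathbb E_{xsy}\big[e^{[U_1(z)-V_1(y)]/\sigma}\big].
$$

The observed conditional densities of the two actions are

$$
\begin{aligned}
p_0(a\mid x,s)&=h_0(T(x,a)\mid x,s)\,e^{-c(x,a)/\sigma},\\
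p_1(a\mid x,s,y)&=h_1(T(y,a)\mid x,s,y)\,e^{-c(y,a)/\sigma}.
\end{aligned}\tag{6}
$$

Also, $\bar R=\mathbb E_{xsy}R(y)$ and $\bar H=\mathbb E_{xsy}H(y)$. Let $\bar Q=\sigma^{-1}\mathbb E_{xsy}\nabla V_1(y)$.

By (4), the functions $V_1$, $U_0$, and $V_0$ are bounded in $C^1$. Dominated convergence shows that $h_0$ and $h_1$ are positive and $C^1$ in $(x,y,z)$. It also shows that $p_1,\bar R,\bar H,\bar Q$ and their derivatives in $x$ are jointly continuous. Since $(K_0,S,A_0,A_1)$ has full support, the data determine $p_0,p_1,\bar R,\bar H$ at every point.

**Lemma 1 (Euler Equation).** *Under Assumptions 1–4, for all $(x,s,y)$,*

$$
\nabla_y\log h_0(y\mid x,s)=\frac{\beta}{\sigma}\big(\theta(y)\bar R+\bar H\big)+\beta\bar Q, \tag{7}
$$

*and*

$$
\bar Q=\int\left[T_x(y,a)^\top\nabla_z\log h_1(T(y,a)\mid x,s,y)-\frac{c_x(y,a)}{\sigma}\right]p_1(a\mid x,s,y)\,\varrho(da). \tag{8}
$$

*Proof.* Differentiating $h_0$ gives $\sigma\nabla_y\log h_0=\mathbb E_{xsy}\nabla U_0(y)$. The weight $\phi L$ in (5) is $\mathcal F_0$-measurable. Iterated expectations, (4), and Assumption 4 therefore give (7).

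Differentiating $V_1$ gives

$$
\nabla V_1(y)=\int\big[T_x(y,a)^\top\nabla U_1(T(y,a))-c_x(y,a)\big]\,q_1(a\mid y)\,\varrho(da).
$$

We have $\mathbb E_{xsy}q_1=p_1$. At $z=T(y,a)$, we also have

$$
\mathbb E_{xsy}[\nabla U_1(z)\,q_1(a\mid y)]
=\sigma e^{-c(y,a)/\sigma}\nabla_zh_1
=\sigma p_1\nabla_z\log h_1.
$$

Fubini's theorem yields (8). ∎

Equation (8) covers inactive firms. The posterior depends on an action only through the stock it produces. Firms that wait therefore have the same distribution of beliefs as firms that make a vanishingly small adjustment.

#### 2.3.2 Observational Equivalence

Subscripts 1 and 2 on a function of two stocks denote its gradients in the first and second argument.

**Theorem 1 (Comparison of Equivalent Structures).** *Let two observationally equivalent structures satisfy Assumptions 1–4, with parameters $(\beta,\sigma,c,\theta)$ and $(\tilde\beta,\tilde\sigma,\tilde c,\tilde\theta)$. Then there is $\alpha\in C^1(\mathcal K^2)$ such that*

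$$
\frac{\tilde c(x,a)}{\tilde\sigma}-\frac{c(x,a)}{\sigma}=\alpha(x,T(x,a)) \tag{9}
$$

*and, for all $(x,s,y)$,*

$$
\alpha_2(x,y)+\tilde\beta\,\mathbb E[\alpha_1(y,K_2)\mid x,s,y]
=\vartheta(y)\bar R+\epsilon\bar H+(\tilde\beta-\beta)\bar Q. \tag{10}
$$

*Here $\vartheta=\tilde\beta\tilde\theta/\tilde\sigma-\beta\theta/\sigma$ and $\epsilon=\tilde\beta/\tilde\sigma-\beta/\sigma$, and $\bar Q$ belongs to the first structure.*

*Proof.* The structures share $p_1$. By (6), $\log(\tilde h_1/h_1)$ evaluated at $z=T(y,a)$ equals $\tilde c(y,a)/\tilde\sigma-c(y,a)/\sigma$. Since $T(y,\cdot)$ is onto, this logarithm does not depend on $(x,s)$. Call it $\alpha(y,z)$. It is $C^1$ and satisfies (9). Equality of $p_0$ then gives $\log(\tilde h_0/h_0)=\alpha(x,y)$.

Differentiating (9) gives $\tilde c_x/\tilde\sigma-c_x/\sigma=\alpha_1+T_x^\top\alpha_2$. Subtracting the two versions of (8), the terms in $\alpha_2$ cancel and leave

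$$
\tilde{\bar Q}-\bar Q=-\mathbb E[\alpha_1(y,K_2)\mid x,s,y].
$$

Subtracting the two versions of (7) proves (10). ∎

Thus equivalent structures have the same fixed costs and kinks, in units of $\sigma$. Only a smooth discrepancy can remain, and it solves a linear equation.

#### 2.3.3 Closing the Identification Gap

Call $b\in(0,1)$ **exceptional** if the equation

$$
\alpha_2(x,y)+b\,\mathbb E[\alpha_1(y,K_2)\mid x,s,y]=\vartheta(y)\bar R(x,s,y) \tag{11}
$$

has a solution with $\vartheta$ continuous and $\alpha\in C^1(\mathcal K^2)$ not of the form $\varphi(x)+\psi(y)$. The set $\mathcal E$ of exceptional values depends only on the data.

**Theorem 2 (Nonparametric Identification).** *Under Assumptions 1–5:*

*(a) The set $\mathcal E$ is finite.*

*(b) Suppose $\beta$ is known and $\beta\notin\mathcal E$. There are functions $c^*$ and $\theta^*$, determined by the data and $\beta$, such that*

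$$
\frac{c-c^*}{\sigma}\qquad\text{and}\qquad\frac{\theta-\theta^*}{\sigma}
$$

*are identified on their entire domains. If $\bar H=0$, then $c^*=0$ and $\theta^*=0$.*

*(c) Suppose, in addition, that the value of one linear functional of $c$ is known and differs from its value at $c^*$. Then $\sigma$, $c$, and $\theta$ are identified.*

The proof is in Appendix B. Comparing $s=1$ with $s=0$ in (11) expresses $\vartheta$ through the mixed derivative $n$ of $\alpha$. Differentiating in $x$ then gives $n=b\mathsf Bn$, where the operator $\mathsf B$ is built from the data. It links the cost of moving from $x$ to $y$ with the costs of moving on from $y$. One application integrates out one stock and a second integrates out both, so $\mathsf B^2$ is compact.

The known quantity in (c) may be the cost of one project or average spending on adjustment. Some such information is needed in this class of structures. When $H=0$, multiplying $(\pi,U_1,c,\sigma,\theta)$ by a positive constant leaves the data unchanged, so (b) is sharp.

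Part (a) holds the data fixed. The data themselves depend on $\beta$, so one might worry that the true value tends to be exceptional. The next result excludes this.

**Theorem 3 (Exceptional Values Are Isolated).** *Under Assumptions 1–4, fix the information structure and $(\pi,R,H,\phi,c,\sigma)$, and let $\beta$ vary. Let $U_1$ either be fixed or be the infinite-horizon continuation value of Lemma C.1. Suppose Assumption 5 holds for every $\beta\in[0,1)$. Then, for each $\bar b<1$, only finitely many $\beta\in(0,\bar b]$ are exceptional for the data they generate.*

The proof is in Appendix C. Only the discount factor is varied; the productivity process need not be generic in any sense. With one dynamic input, an observable condition removes the exceptions altogether.

**Proposition 1 (No Exceptional Values).** *Let Assumptions 1–5 hold with $d=1$, and let $F(z\mid x,s,y)$ be the conditional distribution function of $K_2$. Suppose there are real weights $\lambda(x,y)$ for which*

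$$
\lambda\,\bar R(x,1,y)+(1-\lambda)\,\bar R(x,0,y)
$$

*does not depend on $x$. Let $F^\lambda(z\mid x,y)$ be the same combination of the two distribution functions. Let $v$ be the supremum over $(y,z)$ of its total variation in $x$.*

*Then no $b$ with $bv<1$ is exceptional. In particular, $\mathcal E$ is empty if $0\le\lambda\le1$ and $F^\lambda$ is monotone in $x$.*

*Proof.* Let $(\alpha,\vartheta)$ solve (11). By Lemma A.2, the mixed derivative $n$ of $\alpha$ exists and is continuous. Integration by parts on $\mathcal K=[\underline k,\bar k]$ gives

$$
\mathbb E[\alpha_1(y,K_2)\mid x,s,y]=\alpha_1(y,\bar k)-\int n(y,z)F(z\mid x,s,y)\,dz.
$$

Combining the two equations (11) with weights $\lambda$ and $1-\lambda$ shows that

$$
\alpha_2(x,y)-b\int n(y,z)F^\lambda(z\mid x,y)\,dz
$$

does not depend on $x$. Taking total variation in $x$,

$$
\int|n(x,y)|\,dx\le bv\int|n(y,z)|\,dz.
$$

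Integrating over $y$ gives $\|n\|_{L^1}\le bv\|n\|_{L^1}$. Hence $n=0$, and $\alpha$ is additively separable. Under the final hypothesis, $v\le1$. ∎

The monotonicity condition has a direct reading. Consider groups of firms with the same stock and the same expected $R$. It suffices that groups that grew faster tend to keep growing.

#### 2.3.4 An Unknown Discount Factor

By (6), the gradient of the log odds of $S$ is

$$
\ell(x,y)\equiv\nabla_y\log\frac{\Pr(S=1\mid K_0=x,K_1=y)}{\Pr(S=0\mid K_0=x,K_1=y)}=D\nabla_y\log h_0.
$$

For a function $u(x,y)$, let $u^\perp$ be its residual from a least squares regression on $D\bar R(\cdot,y)$, run separately at each $y$:

$$
u^\perp(x,y)=u(x,y)-D\bar R(x,y)\,
\frac{\int u(x',y)D\bar R(x',y)\,dx'}{\int (D\bar R(x',y))^2\,dx'}.
$$

**Theorem 4 (Finite Identification of the Discount Factor).** *Let Assumptions 1–5 hold. Suppose either that*

*(i) $\bar H=0$ and $\ell^\perp\not\equiv0$, or that*

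*(ii) the functions $\ell^\perp$ and $(D\bar H)^\perp$ are linearly independent.*

*Then only finitely many discount factors are compatible with the data.*

The proof is in Appendix D. Both conditions are observable. A myopic firm would drop $\bar Q$ from (7), making $\ell^\perp$ a multiple of $(D\bar H)^\perp$. Theorem 2 applies to each compatible discount factor outside $\mathcal E$.

### 2.4 Implications for Empirical Applications

**Corollary 1 (Capital and Labor Elasticities).** *In model (1)–(2), suppose $f^0$ is known and the hypotheses of Theorem 2(c) hold. Then $\Delta$ is identified on $\mathcal K$ up to an additive constant.*

*Proof.* Its gradient $\theta$ is identified, and $\mathcal K$ is connected. ∎

The residual $\omega_t+\varepsilon_t$ is then known, up to that constant, at every date with the same technology. Its dynamics can be studied instead of assumed. This includes its response to a policy that firms anticipated, provided the policy leaves adjustment costs unchanged.

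**Corollary 2 (Markups without a Static Step).** *Suppose output is $e^{\omega}G(K)\mathcal M(M)$, where $\mathcal M$ may differ across firms but is homogeneous of a common unknown degree $\gamma>0$. Flexible inputs are chosen optimally at given prices. Let $R$ be total spending on them, and let $H=-w$. Suppose the hypotheses of Theorem 2(c) hold and returns to scale equal one at a known stock $y^\circ$. Then $\gamma$, all elasticities of $G$, and the markup of each firm with observed revenue are identified.*

*Proof.* The static first-order conditions and Euler's theorem give $R=\gamma\times\text{marginal cost}\times\text{output}$. Hence (2) holds with $\theta=\nabla\log G/\gamma$, which Theorem 2 identifies. Constant returns at $y^\circ$ give $\gamma=1/(1+y^\circ\!\cdot\theta(y^\circ))$. The markup is $\gamma\times\text{revenue}/R$. ∎

The use of constant returns to fix the level of markups follows Flynn, Gandhi, and Traina (2019). Corollary 2 needs neither output quantities nor a law of motion for productivity.

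## 3 Estimation Methods

### 3.1 Moment Conditions

Consider smooth costs. Let $\mathcal A=\mathcal K$, $T(x,a)=a$, $a^0(x)=x$, and $c\in C^1(\mathcal K^2)$, and let $\varrho$ be Lebesgue measure. Equations (6)–(8) become

$$
\sigma\nabla_y\log p_0(y\mid x,s)
=\beta\theta(y)\bar R+\beta\bar H-c_2(x,y)-\beta\,\mathbb E[c_1(y,K_2)\mid x,s,y].
$$

Let $\eta(x,s,y)$ be a scalar $C^1$ function that vanishes for $y\in\partial\mathcal K$. Multiplying by $\eta p_0$ and integrating by parts gives

$$
\mathbb E\Big[\eta\,\big\{\beta\theta(K_1)R+\beta H-c_2(K_0,K_1)-\beta c_1(K_1,K_2)\big\}+\sigma\nabla_y\eta\Big]=0, \tag{12}
$$

with $\eta$ and $\nabla_y\eta$ evaluated at $(K_0,S,K_1)$. The last term corrects exactly for using the noisy choice $K_1$ inside the instrument.

### 3.2 Asymptotic Properties

Let $H=0$, and suppose

$$
(c/\sigma,\ \theta/\sigma)=\sum_{i=1}^p\Theta_i\,(c^i,\theta^i).
$$

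The pairs $(c^i,\theta^i)$ are known and linearly independent, with $c^i\in C^1$, $c^i(x,x)=0$, and $\theta^i$ continuous. Let $\Xi$ be the $d\times p$ matrix with columns

$$
\beta\theta^i(K_1)R-c^i_2(K_0,K_1)-\beta c^i_1(K_1,K_2).
$$

As instruments, use all products $\mathbf 1\{s=s'\}\,\chi(y)\,P(x,y)$. Here $s'\in\{0,1\}$, $P$ is a monomial of degree at most $J$, and $\chi(y)$ is the product of the distances from $y$ to the faces of $\mathcal K$.

For firm $j$, stack the matrices $\eta\Xi$ into $G_j$ and the vectors $\nabla_y\eta$ into $g_j$. Write $\hat G$ and $\hat g$ for their sample means, and $G=\mathbb EG_j$. For a fixed positive definite matrix $W$, set

$$
\hat\Theta=-(\hat G^\top W\hat G)^{-1}\hat G^\top W\hat g.
$$

**Theorem 5 (Asymptotic Properties).** *In this specification, let Assumptions 1–5 hold, let $\beta\notin\mathcal E$ be known, and let $N$ firms be sampled independently from the population. For every sufficiently large fixed $J$, the matrix $G$ has full column rank, and $\sqrt N(\hat\Theta-\Theta)$ is asymptotically normal with mean zero and variance*

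$$
(G^\top WG)^{-1}G^\top W\,\mathrm{Var}(G_j\Theta+g_j)\,WG\,(G^\top WG)^{-1}.
$$

*Proof.* Suppose $\mathbb E[\eta\Xi]\,r=0$ for instruments of every degree. Polynomials are dense and $\chi(K_1)>0$ almost surely, so $\mathbb E[\Xi r\mid K_0,S,K_1]=0$. By continuity and full support, the functions $\alpha=\sum r_ic^i$ and $\vartheta=\beta\sum r_i\theta^i$ solve (11) with $b=\beta$. They also satisfy $\alpha(x,x)=0$. Lemma B.1 makes both zero, so $r=0$.

The null spaces of $G$ decrease with $J$ and have trivial intersection in $\mathbb R^p$. They are therefore trivial for large $J$. By (12), $\mathbb E[G_j\Theta+g_j]=0$, and all variables are bounded. The result follows by applying the law of large numbers and the central limit theorem to

$$
\hat\Theta-\Theta=-(\hat G^\top W\hat G)^{-1}\hat G^\top W(\hat G\Theta+\hat g).\qquad∎
$$

## 4 Conclusion

The capital–labor component of a production function can be identified without a law of motion for productivity and without knowing what firms know. With continuous logit investment, the slope of the observed choice density measures the average marginal value of the stock, whatever beliefs produced it. Rational expectations tie that value to realized marginal products and to the next adjustment. Given one relevant predictor, a known nonexceptional discount factor, and one informative cost, these relations determine technology and adjustment costs together.

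The results have limits. The logit form is a maintained assumption, and unobserved persistent wedges on the dynamic inputs are excluded. Population averages must reflect firms' expectations, so a common surprise within a short panel would require separate treatment. I have not shown that the exceptional set is always empty, and the estimation theory covers only smooth linear specifications. Estimation with inaction and an empirical application remain to be done.

## References

Abbring, J. H., and Ø. Daljord (2020). Identifying the discount factor in dynamic discrete choice models. *Quantitative Economics* 11.

Ackerberg, D., K. Caves, and G. Frazer (2015). Identification properties of recent production function estimators. *Econometrica* 83.

Aguirregabiria, V., J. Gu, and Y. Luo (2021). Sufficient statistics for unobserved heterogeneity in structural dynamic logit models. *Journal of Econometrics* 223.

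Aguirregabiria, V., and A. Magesan (2013). Euler equations for the estimation of dynamic discrete choice structural models. *Advances in Econometrics* 31.

Berry, S., and G. Compiani (2023). An instrumental variable approach to dynamic models. *Review of Economic Studies* 90.

Bond, S., and C. Meghir (1994). Dynamic investment models and the firm's financial policy. *Review of Economic Studies* 61.

Dagsvik, J. (1994). Discrete and continuous choice, max-stable processes, and independence from irrelevant attributes. *Econometrica* 62.

Dickstein, M., and E. Morales (2018). What do exporters know? *Quarterly Journal of Economics* 133.

Doraszelski, U., and L. Li (2025). Production function estimation without invertibility: imperfectly competitive environments and demand shocks. arXiv:2506.13520.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association* 106.

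Escanciano, J. C., S. Hoderlein, A. Lewbel, O. Linton, and S. Srisuma (2021). Nonparametric Euler equation identification and estimation. *Econometric Theory* 37.

Flynn, Z., A. Gandhi, and J. Traina (2019). Measuring markups with production data. Working paper.

Gandhi, A., S. Navarro, and D. Rivers (2020). On the identification of gross output production functions. *Journal of Political Economy* 128.

Hotz, V. J., and R. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies* 60.

Hu, Y., and M. Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics* 171.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* 6.

Kalouptsidi, M., P. Scott, and E. Souza-Rodrigues (2021). Linear IV regression estimators for structural dynamic discrete choice models. *Journal of Econometrics* 222.

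Kasahara, H., and K. Shimotsu (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica* 77.

Mattsson, L.-G., and J. Weibull (2002). Probabilistic choice and procedurally bounded rationality. *Games and Economic Behavior* 41.

Norris Keiller, A., Á. de Paula, and J. Van Reenen (2024). Production function estimation using subjective expectations data. arXiv:2407.07988.

Olley, G. S., and A. Pakes (1996). The dynamics of productivity in the telecommunications equipment industry. *Econometrica* 64.

Rust, J. (1987). Optimal replacement of GMC bus engines. *Econometrica* 55.

Shapiro, M. (1986). The dynamic demand for capital and labor. *Quarterly Journal of Economics* 101.

Srisuma, S., and O. Linton (2012). Semiparametric estimation of Markov decision processes with continuous state space. *Journal of Econometrics* 166.

Steinberg, S. (1968). Meromorphic families of compact operators. *Archive for Rational Mechanics and Analysis* 31.

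Utamaru, R. (2026). Nonparametric identification and estimation of production functions invariant to productivity dynamics. arXiv:2604.04458.

# Appendix

## A Identification Details

Assumptions 1–5 hold throughout. I use two standard facts about operators on a complex Banach space, complexifying real spaces where needed.

**(F1)** A compact operator has only finitely many spectral values outside any disc of positive radius centered at zero.

**(F2)** Let $b\mapsto\mathsf C(b)$ be a holomorphic family of compact operators on a connected open subset of $\mathbb C$. If $I-\mathsf C(b)$ is invertible at one point, then it is invertible outside a set with no accumulation point in that domain, and its inverse is meromorphic. This is the analytic Fredholm theorem (Steinberg 1968).

### A.1 The Operator

Let $\mathbb X=C(\mathcal K^2;\mathbb R^{d\times d})$, with the supremum norm. For $n\in\mathbb X$, define

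$$
(\mathsf Pn)(y,z)=\frac1{|\mathcal K|}\int_{\mathcal K}\int_0^1n\big(y,z+r(z'-z)\big)(z-z')\,dr\,dz'
$$

and

$$
(\mathsf Mn)(x,s,y)=\int(\mathsf Pn)(y,T(y,a))\,p_1(a\mid x,s,y)\,\varrho(da).
$$

Call an $\mathbb R^d$-valued function $u(x,s,y)$ *regular* if it and its derivative in $x$ are jointly continuous. For regular $u$, define

$$
(\Gamma u)(x,s,y)=u(x,s,y)-\bar R(x,s,y)\,
\frac{\int Du(x',y)\,D\bar R(x',y)\,dx'}{\int (D\bar R(x',y))^2\,dx'},
$$

and let $\partial u\in\mathbb X$ have entries $(\partial u)_{ij}=\partial u_j(x,0,y)/\partial x_i$.

The denominator is continuous and positive by Assumption 5, so it is bounded away from zero. The linear map $\Gamma$ preserves regularity and has three further properties:

- It annihilates every function $\vartheta(y)\bar R$.
- It fixes every function that does not depend on $s$.
- It satisfies $D\Gamma u=(Du)^\perp$.

Finally, set $\mathsf B=-\partial\,\Gamma\,\mathsf M$.

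**Lemma A.1.** *The operator $\mathsf B$ is bounded on $\mathbb X$, and $\mathsf B^2$ is compact.*

*Proof.* The substitution $\zeta=z+r(z'-z)$ gives

$$
(\mathsf Pn)(y,z)=\int_{\mathcal K} n(y,\zeta)\,g(z,\zeta)\,d\zeta,\qquad g=\int_0^1g_r\,dr,
$$

where

$$
g_r(z,\zeta)=\frac{z-\zeta}{|\mathcal K|\,r^{d+1}}\;\mathbf 1\Big\{z+\frac{\zeta-z}{r}\in\mathcal K\Big\}.
$$

For each $r>0$, the map $z\mapsto g_r(z,\cdot)$ is continuous into $L^1(\mathcal K)$, with norm at most the diameter of $\mathcal K$. By dominated convergence, $z\mapsto g(z,\cdot)$ is also continuous into $L^1(\mathcal K)$.

The remaining operations in $\mathsf B$ act at fixed $y$. They integrate against, or multiply by, jointly continuous functions formed from $p_1$, $\bar R$, and their derivatives in $x$. Therefore

$$
(\mathsf Bn)(x,y)=\int\kappa(x,y,\zeta)\,n(y,\zeta)\,d\zeta.
$$

Here $\kappa$ takes values in the linear maps on $\mathbb R^{d\times d}$, and $(x,y)\mapsto\kappa(x,y,\cdot)$ is continuous into $L^1(\mathcal K)$. Let $C$ bound its $L^1$ norm, and let $m(\cdot)$ be a nondecreasing modulus of continuity for it. Then $\|\mathsf B\|\le C$.

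Take $\|n\|\le1$ and $|(x,y)-(x',y')|\le\delta$. For every $\zeta$,

$$
|(\mathsf Bn)(y,\zeta)-(\mathsf Bn)(y',\zeta)|\le m(\delta),
$$

because both terms integrate the same function $n(\zeta,\cdot)$. It follows that

$$
|(\mathsf B^2n)(x,y)-(\mathsf B^2n)(x',y')|\le2C\,m(\delta).
$$

The image of the unit ball under $\mathsf B^2$ is thus bounded and equicontinuous. The Arzelà–Ascoli theorem gives compactness. ∎

### A.2 Reduction to an Equation of the Second Kind

**Lemma A.2.** *Let $\alpha\in C^1(\mathcal K^2)$, let $\vartheta$ be continuous, and let $e$ be regular. Suppose*

$$
\alpha_2(x,y)+b\,\mathbb E[\alpha_1(y,K_2)\mid x,s,y]=\vartheta(y)\bar R+e. \tag{A.1}
$$

*Then the mixed derivatives $n_{ij}=\partial^2\alpha/\partial x_i\partial y_j$ exist and are continuous, and*

$$
(I-b\mathsf B)n=\partial\Gamma e,\qquad D\Gamma(e-b\,\mathsf Mn)=0. \tag{A.2}
$$

*Moreover, $n=0$ if and only if $\alpha$ is additively separable.*

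*Proof.* The conditional expectation depends on $x$ only through $p_1$, so it is regular. Equation (A.1) therefore makes $\alpha_2$ regular. Let $n=\partial\alpha_2$.

Write $\alpha(y,z)-\alpha(y,z')$ as the integral of $\alpha_2$ along a segment and differentiate in $y$. This gives

$$
\alpha_1(y,z)-\alpha_1(y,z')=\int_0^1n\big(y,z+r(z'-z)\big)(z-z')\,dr.
$$

So the two orders of differentiation agree, and the last assertion follows. Averaging over $z'$ gives $\alpha_1(y,z)=\bar\alpha_1(y)+(\mathsf Pn)(y,z)$, where $\bar\alpha_1(y)$ is the mean of $\alpha_1(y,\cdot)$ over $\mathcal K$.

Substitute this expression into (A.1) and apply $\Gamma$:

$$
\alpha_2(x,y)+b\,\bar\alpha_1(y)+b\,\Gamma\mathsf Mn=\Gamma e.
$$

Applying $\partial$ gives the first equation in (A.2), and applying $D$ gives the second. ∎

## B Proof of Theorem 2

**Part (a).** If $b\in\mathcal E$, Lemma A.2 with $e=0$ gives a nonzero $n$ satisfying $n=b\mathsf Bn$. Hence $b^{-2}>1$ is an eigenvalue of $\mathsf B^2$. By Lemma A.1 and (F1), there are finitely many such $b$.

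**Lemma B.1.** *Let $b\in(0,1)\setminus\mathcal E$. If $(\alpha,\vartheta)$ solves (11) and*

$$
\alpha\big(x,T(x,a^0(x))\big)=0\qquad\text{for all }x, \tag{B.1}
$$

*then $\alpha=0$ and $\vartheta=0$.*

*Proof.* Since $b\notin\mathcal E$, we have $\alpha=\varphi(x)+\psi(y)$ with $\varphi,\psi\in C^1(\mathcal K)$. Equation (11) becomes

$$
\nabla\psi(y)+b\nabla\varphi(y)=\vartheta(y)\bar R.
$$

Applying $D$ gives $\vartheta\,D\bar R=0$, so $\vartheta=0$ by Assumption 5. Hence $\psi+b\varphi$ is constant. Because $b\ne1$, we can make that constant zero by moving a constant between $\varphi$ and $\psi$.

Condition (B.1) now reads $\varphi(x)=b\,\varphi(T(x,a^0(x)))$. It implies $\|\varphi\|_\infty\le b\|\varphi\|_\infty$, so $\varphi=\psi=0$. ∎

**Part (b).** Let $\mathcal N$ be the space of triples $(\alpha,\vartheta,\epsilon)$ that satisfy (B.1) and satisfy (10) with $\tilde\beta=\beta$. It is a linear space determined by the data and $\beta$. By Lemma B.1, an element with $\epsilon=0$ is zero. Thus $\dim\mathcal N\le1$.

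Consider two equivalent structures with discount factor $\beta$. Their default actions are free, so (9) implies (B.1). The triple given by Theorem 1 therefore lies in $\mathcal N$.

If $\mathcal N=\{0\}$, the two structures have the same $(\sigma,c,\theta)$. Take $c^*=0$ and $\theta^*=0$.

Otherwise, write the unique element with $\epsilon=\beta$ as $(\alpha^*,\beta\theta^*,\beta)$, and put $c^*(x,a)=\alpha^*(x,T(x,a))$. The triple from Theorem 1 is $1/\tilde\sigma-1/\sigma$ times this element. Rearranging gives

$$
\frac{\tilde c-c^*}{\tilde\sigma}=\frac{c-c^*}{\sigma},\qquad
\frac{\tilde\theta-\theta^*}{\tilde\sigma}=\frac{\theta-\theta^*}{\sigma}.
$$

If $\bar H=0$, that element is $(0,0,\beta)$.

**Part (c).** Apply the known functional to the first equality. The two numerators are equal and nonzero, so $\tilde\sigma=\sigma$. Then $\tilde c=c$ and $\tilde\theta=\theta$. ∎

## C Proof of Theorem 3

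**Lemma C.1 (Infinite Horizon).** *Let $(\mathcal F_t)_{t\ge0}$ be any filtration, and let $(\pi_t)$ be adapted and uniformly bounded in $C^1(\mathcal K)$, with $\pi_1=\pi$. Suppose $\|T_x\|\le1$ in operator norm. For $|\beta|<1$, consider the system that defines each $V_t$ by (4), with*

$$
U_t=\beta\,\mathbb E[\pi_{t+1}+V_{t+1}\mid\mathcal F_t].
$$

*It has a unique uniformly bounded adapted solution in $C(\mathcal K)$. This solution is uniformly bounded in $C^1(\mathcal K)$ and is real-analytic in $\beta$ in that norm.*

*Proof.* Work in the Banach space of uniformly bounded adapted sequences with values in $C(\mathcal K)$. The system has the form $V=\Phi(\beta,V)$. The map $\Phi$ is analytic, being built from bounded linear maps, products, exponentials, and logarithms of functions bounded away from zero. It is a contraction in $V$ with modulus $|\beta|$. The contraction principle and the analytic implicit function theorem give a unique solution, analytic in $\beta$.

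Let $V^{(j)}$ be the iterates starting from zero. They are $C^1$, and differentiation gives

$$
\nabla V^{(j+1)}=\mathsf G(\beta,V^{(j)})\,\nabla V^{(j)}+\mathsf g(\beta,V^{(j)}).
$$

Here

$$
(\mathsf Gv)_t(x)=\beta\int T_x(x,a)^\top\,\mathbb E[v_{t+1}(T(x,a))\mid\mathcal F_t]\;q_t(a\mid x)\,\varrho(da),
$$

$q_t$ is the normalized logit density at the current iterate, and $\mathsf g_t=(\mathsf G\nabla\pi)_t-\int c_xq_t\,d\varrho$.

Both $\mathsf G$ and $\mathsf g$ are analytic in $(\beta,V)$, and $\|\mathsf G\|\le|\beta|$. Since $V^{(j)}\to V$, the gradients converge uniformly to $(I-\mathsf G)^{-1}\mathsf g$ evaluated at $(\beta,V)$. This limit is $\nabla V$, and it is analytic in $\beta$. ∎

*Proof of Theorem 3.* In either case, $U_0,V_0,U_1,V_1$ are analytic in $\beta\in(-1,1)$ as bounded random elements of $C^1(\mathcal K)$. By (5) and (6), $p_1$, $\bar R$, and their derivatives in $x$ are analytic in the supremum norm.

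By relevance and compactness, the denominator in $\Gamma$ is bounded away from zero for $\beta$ in an open interval containing $[0,\bar b]$. The operator $\mathsf B_\beta$ built from the data generated by $\beta$ is therefore analytic on that interval.

By Lemma A.1, $\mathsf C(\beta)=\beta^2\mathsf B_\beta^2$ takes values in the closed subspace of compact operators. So do its Taylor coefficients. It thus extends to a holomorphic family of compact operators on a connected complex neighborhood of $[0,\bar b]$.

Since $\mathsf C(0)=0$, fact (F2) shows that $I-\mathsf C(\beta)$ is invertible for all but finitely many $\beta\in[0,\bar b]$. If $\beta$ is exceptional for its own data, Lemma A.2 gives a nonzero $n$ with $(I-\mathsf C(\beta))n=0$. This proves the theorem. ∎

## D Proof of Theorem 4

Fix one structure generating the data, with discount factor $\beta$. By Lemma A.1 and (F2),

$$
(I-b\mathsf B)^{-1}=(I+b\mathsf B)(I-b^2\mathsf B^2)^{-1}
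$$

is meromorphic on $\mathbb C$. The formula holds outside a set $\mathcal S$ that meets $[0,1]$ in finitely many points. For regular $e$, define

$$
\Psi_b(e)=D\Gamma\big(e-b\,\mathsf M(I-b\mathsf B)^{-1}\partial\Gamma e\big)\in C(\mathcal K^2;\mathbb C^d).
$$

This expression is linear in $e$ and meromorphic in $b$, and $\Psi_0(e)=(De)^\perp$.

Let an equivalent structure have discount factor $\tilde\beta\notin\mathcal S$. Apply Lemma A.2 to (10), solve the first equation of (A.2) for $n$, and substitute into the second. The result is

$$
\epsilon\,\Psi_{\tilde\beta}(\bar H)+(\tilde\beta-\beta)\,\Psi_{\tilde\beta}(\bar Q)=0. \tag{D.1}
$$

Applying $D$ to (7) and taking residuals gives

$$
\ell^\perp=\frac{\beta}{\sigma}\Psi_0(\bar H)+\beta\,\Psi_0(\bar Q). \tag{D.2}
$$

In case (i), equation (D.2) gives $\Psi_0(\bar Q)\ne0$. Evaluating a suitable coordinate of $\Psi_b(\bar Q)$ at a suitable point yields a scalar meromorphic function on $\mathbb C$ that is nonzero at $b=0$.

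In case (ii), equation (D.2) shows that $\Psi_0(\bar H)$ and $\Psi_0(\bar Q)$ are linearly independent. Choose two coordinate evaluations whose $2\times2$ determinant on this pair is nonzero. The same determinant for $\Psi_b(\bar H)$ and $\Psi_b(\bar Q)$ is meromorphic on $\mathbb C$ and nonzero at $b=0$.

In each case, the scalar function has finitely many zeros in $[0,1]$. If $\tilde\beta$ is neither one of these zeros nor a point of $\mathcal S$, equation (D.1) forces $\tilde\beta=\beta$. Only finitely many discount factors are therefore compatible with the data. ∎
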